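# The number of outliers that removes every robust root of the weighted likelihood equations in regression with normal carriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the robustness of the one-step weighted likelihood estimator is lost when the estimating equations are solved, whichever root is chosen. The errors and the $p$ carriers are normal, $p$ is fixed, the scale is estimated jointly, and roots with negligible average weight are disregarded. For $p\ge2$ the critical number of outliers is $n^{1/p+o(1)}$. With probability tending to one, $n^{1/p-\eta}$ outliers always leave a consistent root, while $n^{1/p+\eta}$ outliers can remove all roots within any fixed distance of the true slope. For $p=1$ and $\lambda n/\log n$ outliers, the maximum bias of the best root converges to $\{e^{2(1+k)\lambda}-1\}^{1/2}$, where $k$ is the bandwidth constant.

*Keywords:* Breakdown point; Leverage; Maximum bias; Multiple roots; Weighted likelihood

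## 1. Introduction

Let $y_i=\alpha_0+x_i^T\beta_0+\sigma_0e_i$, $i=1,\dots,n$, where the carriers $x_i$ are independent draws from a nonsingular $p$-variate normal law and the errors $e_i$ are independent standard normal variables, independent of the carriers. The dimension $p$ is fixed and does not count the intercept. An opponent may inspect the sample and replace up to $m$ of the pairs $(x_i,y_i)$ by arbitrary points.

Agostinelli and Markatou (1998) weight each observation by comparing the density of the residuals with the model density. They take one reweighting step from a robust start, in order to combine full efficiency with the breakdown point of that start. The natural improvement is to continue until the equations are solved. This gives the weighted likelihood estimator of Markatou et al. (1998). Its main difficulty is usually taken to be the choice among several roots, one of which is expected to be robust; see Agostinelli et al. (2025, Remark 5).

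That expectation is supported by breakdown results in which a mass of outliers recedes from the model, as in Lindsay (1994) and, for location and scatter with depth-based weights, Agostinelli et al. (2025). Gervini and Yohai (2002) obtain full efficiency and high breakdown in regression, again with a single step. Rousseeuw and Croux (1994) show that further steps can increase the bias of M-estimators. We know of no earlier result on how many leverage points the best root of the regression equations can withstand.

In this article we determine that number, for Pearson residual weights that include the Hellinger and chi-squared weights and for roots whose average weight exceeds a fixed positive constant. It is of order $n/\log n$ for one carrier, where we find the limiting bias curve exactly. It is $n^{1/p+o(1)}$ for $p\ge2$ carriers. Every rule for selecting such a root therefore has asymptotic breakdown point zero. By contrast, the one-step estimator stays consistent under $o(n)$ outliers whenever its start does.

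Section 2 recalls the weights and Section 3 defines the bias of the best root. Section 4 states the theorems and proves that good roots exist below the critical numbers. Section 5 constructs the examples that remove them, and Section 6 concludes.

## 2. Background

Write $\phi_v$ for the $N(0,v)$ density, and fix $k>0$. For a trial value $(\alpha,\beta,\sigma)$ put
$$u_i=\frac{y_i-\alpha-x_i^T\beta}{\sigma},\qquad \hat f(u)=\frac1n\sum_i\phi_k(u-u_i).$$
On the original scale this is a normal kernel with squared bandwidth $k\sigma^2$. The smoothed model density is $\phi_{1+k}$, and the Pearson residual is $\hat f/\phi_{1+k}-1$. We regard the weight as a function $w$ of the density ratio and set
$$W(u)=w\{\hat f(u)/\phi_{1+k}(u)\},\qquad \psi(u)=uW(u).$$
The Hellinger weight is $w(t)=(2\sqrt t-1)^+/t$, and the symmetric chi-squared weight is $w(t)=4t/(1+t)^2$. Both $W$ and $\psi$ depend on the data and on the trial value.

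## 3. The estimator

The weighted likelihood equations are
$$\sum_iW(u_i)\,(u_i,\ u_i^2-1)=0,\tag{1}$$
$$\sum_i\psi(u_i)\,x_i=0.\tag{2}$$
The one-step estimate of $(\alpha,\beta)$, with the scale held at its initial value, is the weighted least squares fit whose weights are evaluated at the start.

Solutions that give almost no weight to the sample are of no use, and they are discarded in practice (Majumder et al., 2016). Fix any $c_0\in(0,1)$. A solution of (1), or a root of (1) and (2), is *proper* if $n^{-1}\sum W(u_i)\ge c_0$.

By equivariance we take $\alpha_0=0$, $\beta_0=0$, $\sigma_0=1$ and $x_i\sim N(0,I_p)$. The maximum bias of the best root is
$$B_n(m)=\sup\ \inf\{\|\beta\|:(\alpha,\beta,\sigma)\text{ is a proper root}\},\tag{3}$$
where the supremum is over all replacements of at most $m$ observations and $\inf\emptyset=\infty$. No rule for choosing a proper root can do better, even if it knows the true parameter.

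## 4. Asymptotic and robustness properties

We impose the following conditions, which both weights of Section 2 satisfy.

**A1.** $w$ maps $(0,\infty)$ into $[0,1]$, $w(1)=1$, and $t\mapsto w(e^t)$ is Lipschitz.

**A2.** $tw(t)$ is nondecreasing.

**A3.** $w(t)\le Ct^{-a}$ for some $C$ and some $a\in(0,1]$.

Throughout, $R$ is fixed, $\|\beta\|\le R$ and $\tau=(1+\|\beta\|^2)^{1/2}$. The letters $c,C$ denote positive constants. Unreplaced observations are called *clean*, and $\theta$ is their proportion. We assume $m/n\to0$ and work in one of two situations.

**S1.** The replacement is arbitrary, and $\varepsilon=m/n+n^{-1/2}\log n$.

**S2.** The outliers and their indices are nonrandom, $\varepsilon=n^{-c}$ with $0<c<1/2$, and for each $\beta$ no unit interval contains more than $n\varepsilon$ of their values $y_i-x_i^T\beta$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability tending to one, all slabs $S=\{y-x^T\beta\in I\}$, with $I$ an interval, satisfy
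$$|P_n(S)-P(S)|\le C\{(P(S)n^{-1}\log n)^{1/2}+n^{-1}\log n\}.\tag{4}$$
Here $P_n$ is the empirical law of the original sample in S1 and of the clean sample in S2. We may also assume that its first and second moments are within $\varepsilon$ of their expectations, and that its moments up to any fixed order are bounded. All arguments below are deterministic on this event, and are uniform in $\beta$ and in the replacement.

If a fraction $\pi$ of the $u_i$ lies in a unit interval, then $\hat f\ge c\pi$ on that interval. By A3, for any data and any $T\ge0$,
$$|\psi(u_i)|\le C|u_i|\{n\phi_{1+k}(u_i)\}^a,\qquad \frac1n\sum_{|u_i|\ge T}W(u_i)(1+u_i^4)\le Ce^{-cT^2}.\tag{5}$$

**Lemma 1.** *Under S1 or S2, for each fixed $\gamma<1$, every proper solution of (1) satisfies*
$$|\alpha|+|\sigma-\tau|=O(\varepsilon^\gamma),\qquad \frac1n\sum_{\rm clean}\sigma\psi(u_i)x_i=-\theta w(\theta)\beta+O(\varepsilon^\gamma).$$

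**Proof.** The weighted law of the $u_i$ has mean zero, variance one and, by (5), a bounded fourth moment. So it gives mass at least $c$ to each of $[c,C]$ and $[-C,-c]$. It is dominated by $1/c_0$ times the empirical law. Hence $N(0,\tau^2)$ gives mass bounded away from zero to each of $\alpha\pm\sigma[c,C]$. This confines $(\alpha,\log\sigma)$ to a fixed compact set. The rest of the proof uses only this compactness and (1).

Put $\nu=-\alpha/\sigma$ and $\zeta=\tau^2/\sigma^2$. Let $f$ and $f^*$ be the $N(\nu,\zeta)$ and $N(\nu,\zeta+k)$ densities. Then $q=\log(f^*/\phi_{1+k})$ equals $q_0+q_1u+q_2u^2$, with
$$q_1=\frac{\nu}{\zeta+k},\qquad q_2=\frac12\Big(\frac1{1+k}-\frac1{\zeta+k}\Big).$$
By (4) and S1 or S2, $|\hat f-\theta f^*|\le C\varepsilon$. So A1 gives $|W-w(\theta e^q)|\le C\min(1,\varepsilon/f^*)$. This bound has bounded variation and $\int f/f^*\le C$, whence
$$\frac1n\sum_{\rm clean}|W(u_i)-w(\theta e^{q(u_i)})|=O(\varepsilon).\tag{6}$$
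Let $\Psi_n$ be the left side of (1) divided by $n$, and let $\Psi=\theta\int w(\theta e^q)(u,u^2-1)f\,du$. Truncate both at $|u|=\log(1/\varepsilon)$. Then (4)–(6) give $\Psi_n-\Psi=O\{\varepsilon\log^4(1/\varepsilon)\}$.

The function $e^{-q}f$ is a positive multiple of the $N(\vartheta\nu,1/J)$ density, where
$$J=\frac1\zeta-\frac1{\zeta+k}+\frac1{1+k},\qquad \vartheta=1-\frac1{(1+k)J}\in(0,1).$$
Let $U$ have this density. By A2, both $\theta e^{q(U)}w(\theta e^{q(U)})$ and $q_1U+q_2(U^2-1)$ are nondecreasing functions of $q(U)$. So the mean of their product is at least the product of their means. The first mean is continuous in $(\theta,\nu,\zeta)$ and positive at $\theta=1$, because $q\ge0$ on an interval. The second mean is
$$\vartheta\nu^2\{(\zeta+k)^{-1}+\vartheta q_2\}+q_2(J^{-1}-1).$$
Now $q_2>-1/\{2(\zeta+k)\}$. Also, $q_2$ and $J^{-1}-1$ have positive derivatives in $\zeta$ and vanish at $\zeta=1$. The second mean is thus at least $c\{\nu^2+(\zeta-1)^2\}$, and
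$$(q_1,q_2)\cdot\Psi\ge c(q_1^2+q_2^2).\tag{7}$$
This proves the first assertion. It also gives $|w(\theta e^{q(u)})-w(\theta)|\le C\varepsilon^\gamma(1+u^2)$. By (6), the clean weights differ from $w(\theta)$ by $O(\varepsilon^\gamma)$ on average. Since $\gamma<1$ is arbitrary, Hölder's inequality gives the second assertion. ∎

The next lemma adapts the fixed point method of Aitchison and Silvey (1958). Put $V=n^{-1}\sum_i\sigma\psi(u_i)x_i+\theta w(\theta)\beta$.

**Lemma 2.** *Assume S1, and let $\Omega\subset\{\|\beta\|\le R\}$ be an open set containing $0$. Suppose that $\theta w(\theta)\beta\ne tV$ for all $t\in[0,1]$, all $\beta\in\partial\Omega$ and all proper solutions of (1). Then there is a proper root with $\beta\in\Omega$.*

**Proof.** Parametrize $(\alpha,\sigma)$ by $(q_1,q_2)$ in a small fixed disc about zero. By the proof of Lemma 1, all solutions of (1) in this disc are proper. By (7), $(q_1,q_2)\cdot\Psi_n>0$ on its boundary. The homotopy $(tV-\theta w(\theta)\beta,\Psi_n)$ therefore has no zero on the boundary of the product of $\Omega$ and the disc. At $t=0$ it is linearly homotopic to $(-\beta,q_1,q_2)$, which has degree $\pm1$. So it has a zero at $t=1$. ∎

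We first record the behavior of a single step.

**Theorem 4.1.** *Assume A1–A3 and $m/n\to0$. If the initial estimate of $(\alpha,\beta,\sigma)$ is consistent uniformly over replacements of $m$ observations, then so is the one-step estimate of $(\alpha,\beta)$.*

**Proof.** At the start, (6) shows that the clean weights tend to one on average. By (5), the outliers contribute $o(n)$ to the weighted sum of squares there, so this sum is $n\{1+o(1)\}$. With the same weights, its clean part at any $(\alpha,\beta)$ is $n\{1+o(1)\}(1+\alpha^2+\|\beta\|^2)$, uniformly. Hence the minimizer tends to zero. ∎

The roots behave differently.

**Theorem 4.2.** *Assume A1–A3 and $p=1$. If $m\log n/n\to\lambda\in[0,\infty)$, then in probability*
$$B_n(m)\to\{e^{2(1+k)\lambda}-1\}^{1/2}.$$

**Proof.** The lower bound is proved in Section 5.1. For the upper bound, choose $R$ with $\frac12\log(1+R^2)>(1+k)\lambda$, and let $\eta>0$ be small. Put $T_0=(1+\eta)\{2(1+k)\log n\}^{1/2}$. Define $\chi(v)$ to be $(1+\eta)v^++\eta$ on $[-\eta,T_0]$, $e^{-v}$ above $T_0$, and zero below $-\eta$.

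Consider an outlier $(x,y)$ with $x>0$; the case $x<0$ is symmetric. Let $v=(y-x\beta)/\tau$. By Lemma 1 and (5), its term $\sigma\psi(u)x$ is at most $(1+\eta)x\tau\chi(v)$ at every proper solution of (1). When $\beta\ge0$ and $v\ge0$,
$$-\frac{dv}{d\beta}=\frac x\tau+\frac v\tau\frac{d\tau}{d\beta}\ge\frac x\tau.$$
The set of $\beta$ where $-\eta\le v<0$ has length $O(1/x)$. Consequently
$$\int_0^R\frac{x\chi(v)}{\tau}\,d\beta\le\int_0^\infty\chi+O(1)\le\{1+O(\eta)\}(1+k)\log n.$$

Sum over the outliers. We obtain $V\le\bar V(\beta)+o(1)$, where $\bar V\ge0$ does not depend on $(\alpha,\sigma)$ and, for small $\eta$,
$$\int_0^R\frac{\bar V(\beta)}{1+\beta^2}\,d\beta\le\{1+O(\eta)\}(1+k)\lambda+o(1)\le\int_0^R\frac{\beta}{1+\beta^2}\,d\beta-c.$$
So some $\beta_+\in(0,R]$ has $\bar V(\beta_+)\le\beta_+-c'$, with $c'>0$ independent of $n$. There is a corresponding $\beta_-\in[-R,0)$. Lemma 2 applies to $(\beta_-,\beta_+)$. ∎

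**Theorem 4.3.** *Assume A1–A3 and $p\ge2$, and fix $\eta\in(0,1/p)$.*

(i) *If $m\le n^{1/p-\eta}$, then $B_n(m)\to0$ in probability.*

(ii) *If $m\ge n^{1/p+\eta}$, then $B_n(m)\to\infty$ in probability.*

**Proof.** Part (ii) is proved in Section 5.2. For (i), we find a small sphere to which Lemma 2 applies. Let $R=1$, $E=n^{-1+\eta/2}$ and $r_i=y_i-x_i^T\beta$. Suppose that $\theta w(\theta)\beta=tV$ at a proper solution of (1), for some $t\in[0,1]$. Lemma 1 and (5) give a representation over the outliers,
$$\beta=\sum_ic_ix_i+e,\qquad |c_i|(1+|r_i|)\le E,\qquad\|e\|^2\le E.\tag{8}$$
For a set $S$ of outliers with linearly independent carriers, let $\beta_S$ be the shortest solution of $x_i^T\beta=y_i$, $i\in S$. Put $\beta_\emptyset=0$.

First suppose that the sum in (8) runs over a set $I$ with linearly independent carriers. We claim that, whatever the value of $E>0$, some $S\subset I$ satisfies
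$$\big|\,\|\beta\|^2-\|\beta_S\|^2\big|\le C_pE.\tag{9}$$
Put $\tilde x_i=\sqrt E\,x_i/(1+|r_i|)$. Choose $S$ to maximize the $|S|$-dimensional volume spanned by the $\tilde x_j$, $j\in S$, the empty set having volume one. Comparison with the sets obtained by deleting, exchanging or adding one element shows two things:

- Each $\tilde x_j$, $j\in S$, is at distance at least one from the span of the others in $S$.
- Each $\tilde x_i$, $i\in I$, is a combination of the $\tilde x_j$, $j\in S$, with coefficients in $[-1,1]$, plus a vector of norm at most one.

Hence $\beta=\sum_Sc_j'\tilde x_j+e'$, with $|c'_j|\le p\sqrt E$ and $\|e'\|\le(p+1)\sqrt E$. The difference $d=\beta-\beta_S$ satisfies $|\tilde x_j^Td|\le\sqrt E$ for $j\in S$. Its projection on the span of these $\tilde x_j$ thus has norm at most $p\sqrt E$, and its orthogonal part has norm at most $\|e'\|$. So $\|d\|^2$ and $|\beta^Td|$ are $O(E)$, which proves (9).

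In general, consider the polyhedron of coefficient vectors that have the same weak signs as $(c_i)$, vanish where $c_i=0$, and give the same sum $\sum c_ix_i$. It contains no line. So $(c_i)$ is a convex combination $\sum\pi_Ic^I$ of its vertices plus a recession vector. The vertices have distinct supports $I$ with linearly independent carriers. Since all signs agree, $\pi_I|c_i^I|\le|c_i|$. When $\pi_I>0$, we may therefore apply (9) to $I$ with $E/\pi_I$ in place of $E$. Summing the resulting bounds on $\pi_I$ gives
$$1\le\sum_I\sum_{S\subset I}\min\Big\{1,\frac{C_pE}{|\varrho-\|\beta_S\|^2|}\Big\},\qquad\varrho=\|\beta\|^2,$$
where $I$ now runs over all sets of outliers with linearly independent carriers. The integral of the right side over $0<\varrho<1$ is at most $C(m+1)^pE\log n=o(n^{-\eta})$. The inequality therefore fails for some $\varrho\in(0,n^{-\eta})$. Lemma 2 applies to the ball of radius $\sqrt\varrho$. ∎

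By Lemma 1, the root in (i) is also consistent for the intercept and the scale.

## 5. Examples

The examples are nonrandom and fall under S2. They rest on one observation. A thin string of leverage points pulls on the fit with a force proportional to $\int\psi$. This integral would vanish if $W$ were even, but a few other outliers can make it large and can control its value.

Take $T=C_1(\log n)^{1/2}$, with $C_1^2\ge2(1+k)$ so large that (5) gives $|\psi(u_i)|\le n^{-3}$ whenever $|u_i|>T$. All outliers will have $\|x_i\|\le2n$, so those with $|u_i|>T$ are negligible in (2). Let $f_o$ be the contribution of the outliers to $\hat f$.

**Lemma 3.** *Assume S2 and consider a proper solution of (1). Let $I$ be $[0,T]$ or $[-T,0]$, and fix $\xi\in(0,1)$.*

(i) *If $f_o\le Cn^{-\xi}+o(\phi_{1+k})$ on $I$, then $\int_I|\psi|\ge(1+k)\{\xi-o(1)\}\log n$.*

(ii) *If $f_o\ge cn^{-\xi}$ on $I$, then $\int_I|\psi|\le(1+k)\{\xi+o(1)\}\log n$.*

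**Proof.** Integrate (4) over the level sets of the kernel and use the Cauchy–Schwarz inequality. The clean part of $\hat f$ is then
$$\theta f^*+O\{(f^*n^{-1}\log n)^{1/2}+n^{-1}\log n\}.$$
By Lemma 1, $f^*/\phi_{1+k}\to1$ uniformly on $[-T,T]$. In case (i) it follows that $W\to1$ on the part of $I$ where $\phi_{1+k}\ge n^{-\xi'}$, for each $\xi'<\xi$. In case (ii), $W\le\min\{1,C(n^\xi\phi_{1+k})^a\}$. Integration gives both bounds. ∎

A *weight of order $\xi$ on the left* is a set of vertical outliers with $x=0$ and with $y$ equally spaced on $[-\log n,0]$, at the rate of $n^{1-\xi}$ points per unit length. Its contribution to $f_o$ is of exact order $n^{-\xi}$ on $[-T,0]$, and is $o(\phi_{1+k})$ on $[0,T]$.

Next let $G\ge0$ be Lipschitz with compact support, and let $\|v\|\le2$, $1\le L\le n$ and $\Lambda\ge c\log n$. The *cloud* with these data consists of the points $(x,y)=(Lv,Lt_i)$, where $t_i$ is the first $t$ at which $(n/\Lambda)\int_{-\infty}^tG$ reaches the positive integer $i$. It has at most $(n/\Lambda)\int G$ points. It contributes $O(n^{-1}+L^{-1}\sup G)$ to $f_o$.

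**Lemma 4.** *Assume S2. At a proper solution of (1), a cloud contributes to $n^{-1}\sum\sigma\psi(u_i)x_i$ the vector*
$$\Big[\frac{\sigma^2}{\Lambda}\,G(v^T\beta)\int_{-T}^T\psi+O\Big\{T^3\Big(\frac{{\rm Lip}(G)}L+\frac Ln\Big)\Big\}\Big]v.$$

**Proof.** Some clean $u_i$ lies in $[-1,1]$, so $\hat f\ge n^{-C}$ on $[-T,T]$. Points farther than a large multiple of $T$ from $u$ are then negligible in $\hat f'(u)$, and $|\hat f'|\le CT\hat f$ on $[-T,T]$. By A1, $\psi1_{[-T,T]}$ has variation $O(T^3)$.

The counting function of the $t_i$ is within one of $(n/\Lambda)\int_{-\infty}^tG$. So the sum may be replaced by an integral, with error $O(T^3L/n)v$. After a change of variable, the integral is
$$\frac{\sigma^2}{\Lambda}\,v\int_{-T}^T\psi(u)\,G\{v^T\beta+(\alpha+\sigma u)/L\}\,du.$$
The Lipschitz bound on $G$ completes the proof. ∎

### 5.1. One carrier

Suppose that $\frac12\log(1+R^2)<(1+k)\lambda$. For small $\eta>0$ there is a Lipschitz $G\ge0$ of compact support such that
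$$\int G<(1+k)\lambda,\qquad(1-2\eta)G(\beta)\ge\frac{\beta^+}{1+\beta^2}+\eta\quad\text{on }[-R,R].$$
Use its cloud with $v=1$, $L=n^{1-\eta}$ and $\Lambda=(1+k)\log n$, together with a weight of order $\eta$ on the left. For large $n$ this takes at most $m$ points, and S2 holds with $\varepsilon=n^{-\eta/2}$.

Lemma 3 gives $\int_{-T}^T\psi\ge\{1-2\eta-o(1)\}\Lambda$. By Lemmas 1 and 4, a proper root with $|\beta|\le R$ would satisfy $\beta\ge\beta^++\eta-o(1)$, which is impossible. This completes the proof of Theorem 4.2. ∎

### 5.2. Several carriers

With several carriers the same outliers can be used many times. The design below recalls the nested paths of Klee and Minty (1972) and the path-following examples of Hirsch et al. (1989), but it uses no result from either.

Fix $R\ge1$. We may assume that $\eta<1/(4p)$. Let $H$ be a large constant, depending on $p$ and $R$, and put
$$D=4^{p+1},\quad M=H^D,\quad\eta'=\frac{\eta}{M+2},\quad\rho=n^{-1+\eta},\quad\Lambda=(1+k)\eta'\log n.$$
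We use a weight of order $1-(M+1)\eta'$ on the left, and two kinds of *objects*. Each object has a vector $v$, an interval $I$, a *scale* $b$ and a width $\omega=\rho/b$.

- A *band* with *threshold* $t\ge-1$ is the cloud with $G=H^{-t}b\{1-{\rm dist}(\cdot,I)/\omega\}^+$ and $L=bn^{1-\eta'}$. Its *core* is the set of $\beta$ with $v^T\beta\in I$. Its two *ramps* form the set where $0<{\rm dist}(v^T\beta,I)<\omega$. It is *in reach* if this distance is at most $2\omega$.

- A *screen* of *grade* $g\in[1,D)$ has $|I|=2\omega$ and $L=n^{\eta'}/\omega$. It consists of points $(Lv,Lz)$, with $z$ equally spaced on $\{{\rm dist}(z,I)\le\omega/2\}$, at the rate of $n^{(M+1-H^g)\eta'}$ points per unit of $Lz$. It *covers* $\beta$ if $v^T\beta\in I$. It is *in reach* if ${\rm dist}(v^T\beta,I)\le\omega$.

There will be at most $n^{1/p+\eta}$ outliers, so S2 holds with $\varepsilon=n^{-1/2+\eta}$. Suppose that a proper root with $\|\beta\|\le R$ exists.

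The points of an object that is not in reach have $|u_i|\ge cn^{\eta'}$ and are negligible. For a band, the error term in Lemma 4 is $o(b)v$. A screen contributes $O(n^{-1+M\eta'}LT^2)v=o(b)v$. Thus (2) becomes
$$\beta=\kappa\sum_{\rm bands}G(v^T\beta)v+\sum_{\text{objects in reach}}o(b)v+O(n^{-1/2+2\eta}),\tag{10}$$
where $\kappa=\sigma^2\int_{-T}^T\psi/\{\Lambda\theta w(\theta)\}$ is bounded.

Suppose that only boundedly many objects are in reach. Let $g_*$ be the least grade of a screen in reach, or $D$ if there is none. By Lemma 3,
$$\int_{-T}^0|\psi|=(1+k)\{1-(M+1)\eta'+o(1)\}\log n.$$
On $[0,T]$ we have $f_o\le Cn^{-1+(M+1-H^{g_*})\eta'}+o(\phi_{1+k})$. If a screen of grade $g$ covers $\beta$, we also have $f_o\ge cn^{-1+(M+1-H^g)\eta'}$ there. Apply Lemma 3 again, and take $H^{1/4}>2+R^2$ to absorb $\sigma^2$. Then $\kappa=H^s$, where
$$s\ge g_*-\tfrac14,\qquad s\le g+\tfrac14\ \text{ if a screen of grade $g$ covers }\beta.\tag{11}$$
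Call a band *on* if $s\ge t+\frac12$ and *off* if $s\le t-\frac12$.

**The design.** Put
$$N=\rho^{-1/p},\quad K_l=2RN^{(l-p)/2},\quad\mu=1/\log n,\quad h_l=\frac{\rho}{\mu^2K_l},\quad d_l=4^{l-1}.$$
Then $K_1^2=4R^2N\rho$, and the last term in (10) is $o(K_1)$. Define sets of grades by $\Gamma_{p+1}=\{D\}$ and, for $l=p,\dots,2$,
$$\Gamma_l=\{g-d_l,\ g-2d_l:g\in\Gamma_{l+1}\}\cup\{\min\Gamma_{l+1}-4d_l\}.$$
The elements of $\Gamma_l$ exceed one and differ by at least $d_l$. If $g$ is the $i$th smallest element of $\Gamma_{l+1}$, call $X_l(g)=iK_l$ its *stop*. Put $Q=|\Gamma_2|$, and write ${\bf e}_l$ for the $l$th unit vector.

Level 1 has one band for each $g\in\Gamma_2$. It has $v={\bf e}_1$, $I=[-K_1,X_1(g)]$, scale $K_1$ and threshold $g-3$.

Each level $l\ge2$ has a *base*, which is the band with $v={\bf e}_l$, $I=[-K_1,K_1]$, scale $K_1$ and threshold $-1$. If $l<p$, it also has an *outer screen*, with $v={\bf e}_l$, $I=[-K_l/4,K_l/4]$ and grade $\min\Gamma_{l+1}$.

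In addition, level $l\ge2$ has one *section* for each $g\in\Gamma_{l+1}$. Let $X_l(g)=iK_l$, $g'=g-d_l$ and $g''=g-2d_l$. Put $z_0=K_1$ if $i=1$, and $z_0=(i-1)K_l+h_l$ otherwise. Define
$$z_{j+1}=z_j+\Delta_j,\qquad\Delta_j=\min\{\mu\,{\rm dist}(z_j,K_l\mathbb Z),\ \mu^3K_l/N\},$$
and stop at the first $J$ with $z_J\ge iK_l-h_l$. Put $\omega_j=\rho/z_j$. Uniformly in $j$,
$$\omega_j=o(\Delta_j),\qquad\omega_{j+1}/\omega_j\to1,\qquad\Delta_{j+1}/\Delta_j\to1.$$
Let $Z_j$ be the decreasing affine function with
$$Z_j(X_{l-1}(g'))=z_j+10\omega_j,\qquad Z_j(X_{l-1}(g''))=z_{j+1}-10\omega_j.$$
The section contains the following bands, all with threshold $g-3d_l$ and with $l$th coordinate of $v$ equal to one.

- *Rungs*, for $0\le j\le J$, with core $|\beta_l-z_j|\le10\omega_j$ and scale $z_j$.
- *Diagonals*, for $0\le j<J$, with core $|\beta_l-Z_j(\beta_{l-1})|\le10\omega_j$ and scale $z_j$.
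- A *plug*, with core $z_J\le\beta_l\le iK_l+h_l$ and scale $iK_l$.

For each $j<J$ it also contains four screens, each with the same $v$ as the band it borders.

- Two of grade $g'$ cover the sets $\beta_l-z_j\in[10,12]\omega_j$ and $\beta_l-Z_j(\beta_{l-1})\in[-12,-10]\omega_j$.
- Two of grade $g''$ cover the sets $\beta_l-Z_j(\beta_{l-1})\in[10,12]\omega_j$ and $\beta_l-z_{j+1}\in[-12,-10]\omega_{j+1}$.

These screens cover both ramps of every diagonal, and every ramp of a rung that faces another rung of the section. The lower ramp of the first rung lies in the core of the preceding plug or base. The upper ramp of that plug or base lies in the core of the first rung. In the same way, the last rung and the plug of the section contain each other's adjacent ramps in their cores.

There are $O(N/\mu^3)$ objects. The bases and the bands of level 1 have $O(nK_1^2)$ points in all. Every other object has $O(n\rho/\mu^2)$ points, as does the weight on the left. The total is $O(n\rho N\log^5n)$, which is at most $n^{1/p+\eta}$ for large $n$.

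We now derive a contradiction in four steps.

**Step 1: few objects are in reach.** Let $F_l$ be the contribution of level $l+1$ to the $l$th coordinate of (10), with $F_p=0$. It comes only from diagonals and their screens. Each one in reach contributes $O(K_{l+1}\Delta_j/K_l)$ and satisfies
$$|\beta_{l+1}-z_j|\le C(1+|\beta_l|/K_l)\Delta_j.$$
The intervals $(z_j,z_{j+1})$ are disjoint and have length at most $\mu^3K_{l+1}/N$. So the $\Delta_j$ of those in reach sum to at most $C(1+|\beta_l|/K_l)\mu^3K_{l+1}/N$. Since $K_{l+1}^2=NK_l^2$,
$$F_l=O\{\mu^3(K_l+|\beta_l|)\}.$$

Induction on $l$ now gives $|\beta_l|\le(Q+1)K_l$. Indeed, if this failed at $l$ but held below $l$, no object of level $l$ would be in reach. Then (10) would read $\beta_l=F_l+o(K_1)$, which is impossible.

It follows that a rung, diagonal or adjoining screen in reach has $|\beta_l-z_j|\le C_p\Delta_j$. In particular, if it belongs to section $i$, then $(i-1)K_l<\beta_l<iK_l$, and its scale is $\{1+o(1)\}\beta_l$. Because $\Delta_j$ is a $\mu$-Lipschitz function of $z_j$, the number of objects in reach is bounded by a constant depending only on $p$. Thus (11) applies, and all bases are on.

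For $l\ge2$, the $l$th coordinate of (10) is now
$$\beta_l=\sum_{\text{bands of level }l}H^{s-t}b\,\varphi+F_l+o(K_1+|\beta_l|).\tag{12}$$
Here $\varphi$ is one on the core of the band, lies in $(0,1)$ on its ramps, and is zero elsewhere.

**Step 2: some band supports each coordinate.** We claim the following for every $l\ge2$.

> (∗) $\beta_l>K_1$; $\beta$ lies in no core of a band of level $l$ that is on; and $\beta$ lies in the core or a ramp of some band of level $l$ that is not off.

Suppose first that $F_l=0$ or $F_l=o(|\beta_l|)$. The sum in (12) is nonnegative and the base is on, so $\beta_l>K_1$. Every band in reach then has scale $\{1+o(1)\}\beta_l$. The core of a band that is on would make the sum at least $H^{1/2}\{1-o(1)\}\beta_l$. If only bands that are off contributed, the sum would be at most $C_pH^{-1/2}\beta_l$. Both are impossible for large $H$. So (∗) holds when $l=p$ and, by Step 1, when $|\beta_l|>K_l/4$.

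Now let $l<p$ and $|\beta_l|\le K_l/4$. The outer screen gives $s\le\min\Gamma_{l+1}+\frac14$. All bands of levels $l'>l$, other than the bases, are therefore off. At such a level (∗), when available, forces $\beta_{l'}<K_1+\rho/K_1$. Hence $|\beta_{l'}|\le K_{l'}/4$ for every $l'\ge l$.

We descend from $l'=p$ to $l'=l+1$. If $F_{l'}=0$, then $\beta_{l'}<K_1+\rho/K_1$. Moreover $\beta_{l'-1}$ is below every stop, so each diagonal of level $l'$ has $Z_j(\beta_{l'-1})\ge z_{j+1}-10\omega_j$. Neither the diagonal nor its screens can then be in reach, and $F_{l'-1}=0$. We arrive at $F_l=0$, which proves (∗).

**Step 3: $s$ controls the coordinates.** For every $l\ge1$ and $g\in\Gamma_{l+1}$,
$$s\ge g-\tfrac14\ \Longrightarrow\ \beta_l\ge X_l(g),\qquad s\le g+\tfrac14\ \Longrightarrow\ \beta_l\le X_l(g)+2h_l.\tag{13}$$

For $l=1$, equation (10) reads $\beta_1=\sum H^{s-t}K_1\varphi+o(K_1)$. In the first case of (13), the band belonging to $g$ is on, which excludes its core once $H^{1/2}>Q+1$. In the second case, the bands belonging to larger grades are off and together contribute less than $K_1/2$. This proves (13) for $l=1$.

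Let $l\ge2$ and $X_l(g)=iK_l$. In the first case, all bands of sections $1,\dots,i$ are on, and by (11) none of the screens of these sections covers $\beta$. By (∗) and the description of the ramps, $\beta$ lies in the upper ramp of plug $i$, or in the core or a ramp of a band of a later section. So $\beta_l\ge iK_l$. In the second case, all bands of later sections are off, and (∗) gives $\beta_l\le iK_l+2h_l$.

**Step 4: no value of $g_*$ is possible.** If no screen is in reach, then (11) and (13) give $\beta_p\ge2R$, a contradiction. If $g_*$ is attained by the outer screen of level $l$, they give $\beta_l\ge K_l$. That screen is then not in reach, again a contradiction.

So $g_*$ is attained by a screen in some section $i$ of a level $l$, and $g_*\in\{g',g''\}$. Then $(i-1)K_l<\beta_l<iK_l$. By (11), all bands of this section are on, as is the preceding plug or base. By (∗), $\beta$ lies in a ramp of one of these bands and in none of their cores. Hence some screen of the section covers $\beta$, and $g''-\frac14\le s\le g'+\frac14$. Step 3 gives
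$$X_{l-1}(g'')\le\beta_{l-1}\le X_{l-1}(g')+2h_{l-1}.$$
Over a distance $2h_{l-1}$, the function $Z_j$ changes by at most $2\mu\rho/K_l=o(\omega_j)$. Therefore, for all $j$,
$$z_j+\{10-o(1)\}\omega_j\le Z_j(\beta_{l-1})\le z_{j+1}-10\omega_j.$$

A screen is in reach only when $\beta_l$ is between $9$ and $13$ widths from the center line of its band, on the side of the screen. Neighboring rungs are at distance $\Delta_j\gg\omega_j$, and neighboring diagonals are at distance $\{1+o(1)\}\Delta_j$. The last display thus shows that a screen of grade $g'$ and a screen of grade $g''$ of this section cannot both be in reach. So the covering screen has grade $g_*$. By (11), $|s-g_*|\le\frac14$, and by (13), $|\beta_{l-1}-X_{l-1}(g_*)|\le2h_{l-1}$.

If $g_*=g'$, then $Z_j(\beta_{l-1})=z_j+\{10+o(1)\}\omega_j$. Up to $o(\omega_j)$, the screens of grade $g'$ cover the ranges
$$\beta_l-z_j\in[10,12]\omega_j\qquad\text{and}\qquad\beta_l-z_j\in[-2,0]\omega_j.$$
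The first lies well inside the core of diagonal $j$, and the second well inside the core of rung $j$.

If $g_*=g''$, the corresponding ranges are $\beta_l-z_{j+1}\in[0,2]\omega_j$ and $\beta_l-z_{j+1}\in[-12,-10]\omega_j$. They lie well inside the cores of rung $j+1$ and diagonal $j$, respectively.

In every case $\beta$ lies in the core of a band that is on, contrary to (∗). There is thus no proper root with $\|\beta\|\le R$. Since $R$ was arbitrary, Theorem 4.3(ii) follows. ∎

## 6. Conclusions

At the normal regression model with normal carriers, stopping the reweighting matters for robustness. One step from a suitable start withstands any $o(n)$ outliers. The best proper root withstands only $o(n/\log n)$ outliers with one carrier, and $n^{1/p+o(1)}$ with $p\ge2$ carriers. Above these numbers a better root search cannot help, because the robust root need not exist.

The results are asymptotic. The constants in Section 5.2 are very large, and we make no claim about moderate samples or about unbounded bias at a fixed sample size. The proofs use normal carriers, jointly estimated scale and a bandwidth proportional to that scale. Other designs and weights not based on a density ratio are not covered, and the factor $n^{o(1)}$ for $p\ge2$ remains undetermined.
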